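\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ser}{\mathbb{S}}
\newcommand{\kk}{\Bbbk}
\newcommand{\x}{\mathbf{x}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\Triv}{\mathcal{Z}}

\title{The Exact Cost of Removing the Input Connections from Logistic and
Tanh Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an input-connected multilayer perceptron (IC--MLP), every neuron sees the
raw input as well as the preceding layer. We determine exactly how many
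neurons these connections save when the activation is the logistic function or
$\tanh$. Take an IC--MLP with $n$ inputs, hidden widths $N_1,\dots,N_L$ and
almost any weights. We prove that the smallest standard multilayer perceptron
approximating it to a sufficiently small error has
\[
\sum_{\ell=1}^{L}\Big(N_\ell+\min\{n,\ 1+N_{\ell+1}+\dots+N_L\}\Big)
\]
hidden neurons. Thus copying the input from layer to layer cannot be improved
by a single neuron, whatever the depth, widths and weights of the standard
network. In the worst case $N$ neurons become $N(N+3)/2$. For SiLU and Mish we
determine the cost up to an additive term $N$. The proofs combine transseries
expansions of diverging weights with Ax's theorem on exponentials.
\end{abstract}

\section{Introduction}

A standard multilayer perceptron (MLP) reads its input once. Anything that a
later layer needs to know about the input has to pass through all the layers
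in between, and it occupies neurons on the way. Skip connections remove this
constraint. The subject of this paper is how many neurons the constraint
costs.

\medskip

\noindent
\textbf{Input connections and universal approximation.}
Ismailov \cite{Ismailov2026} studied the \emph{input-connected multilayer
perceptron} (IC--MLP), in which an affine function of the input
$\x\in\R^n$ is added to the argument of every hidden neuron and to the output.
He proved that IC--MLPs with a continuous activation $\sigma$ are universal
exactly when $\sigma$ is not affine. He also pointed out that they realize, in
general, more functions than standard MLPs, and he asked how the two
architectures compare in efficiency.

For the classical activations both architectures are universal
\cite{Leshno1993}, so the question is one of size. One direction is easy. If
$\sigma'(t_0)\ne0$, a neuron operated near $t_0$ approximates the identity as
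closely as we wish. A standard MLP can therefore carry the input forward with
at most $n$ extra neurons per layer, and this number does not depend on the
accuracy. This is the register construction of Kidger and Lyons
\cite{KidgerLyons2020}; for ReLU it is the source channel of
\cite{Daubechies2022}. For a deep and narrow IC--MLP, it multiplies the size by
about $n+1$. We ask whether any standard network can do better.

\medskip

\noindent
\textbf{From exact representation to approximation.}
Much is known about when two networks compute exactly the same function. For
$\tanh$ there are the identifiability theorems of Sussmann
\cite{Sussmann1992}, Fefferman \cite{Fefferman1994}, and Vla\v{c}i\'c and
B\"olcskei \cite{Vlacic2021}. The work closest to our question is that of
Mijoski and Karbevski \cite{Mijoski2026}. Following a counting argument of
Grillo and Mont\'ufar \cite{Grillo2026}, they show that a generic bias-free
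residual block on $\R^n$ with $N\ge n\ge2$ ReLU or GELU neurons is realized
exactly by one plain hidden layer of width $N+n$, and by no narrower one. For
some other activations they rule out exact realization at equal width and
depth.

Results on exact representation do not answer our question, because the
functions of a fixed architecture do not form a closed set \cite{Petersen2021}.
For example, every polynomial is a limit of $\tanh$ networks of one fixed size;
see \cite{Kranz2025}. The register construction is itself such a limit, with
weights tending to infinity. Diverging weights also allow one neuron to hold
two numbers at different scales:
\begin{equation}\label{eq:trick}
\sigma(z+\eta u)=\sigma(z)+\eta\,u\,\sigma'(z)+O(\eta^2),\qquad \eta\to0 .
\end{equation}
A lower bound has to account for all devices of this kind.

The usual methods do not do so. Counting parameters is too weak, since an
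IC--MLP with $N$ layers of width one has about as many parameters as a shallow
network with $N$ neurons. Counting oscillations, as in \cite{Telgarsky2016},
is designed for piecewise polynomial activations. Lower bounds on the width
needed for universality \cite{HaninSellke2017,Johnson2019} concern the widest
layer, whereas we need information about every layer.

\medskip

\noindent
\textbf{Overview of results.}
Let $H$ be computed by an IC--MLP with hidden widths $N_1,\dots,N_L$ and
generic weights, and put
\begin{equation}\label{eq:mu}
N=N_1+\dots+N_L,\qquad
\mu_\ell=\min\{n,\ 1+N_{\ell+1}+\dots+N_L\}\quad(0\le\ell\le L).
\end{equation}
Thus $\mu_\ell$ is the number of independent linear forms of the input that are
still to be used after layer $\ell$.

Theorem~\ref{thm:layers} applies to activations that are rational in $t$ and
$e^t$, but not in $t$ alone. It says that a standard architecture which
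approximates $H$ arbitrarily well has at least $L$ hidden layers, and that its
$\ell$-th layer has at least $\mu_{\ell-1}$ neurons.

Theorem~\ref{thm:exact} is the main result. It applies to nonconstant rational
functions of $e^t$, such as the logistic function and $\tanh$. It says that the
least number of hidden neurons in such an architecture is exactly
\[
N+\mu_1+\dots+\mu_L .
\]
This holds for every input dimension and every list of widths. For a scalar
input the number is $N+L$. Both lower bounds allow arbitrary real weights, and
both hold even for approximation in measure. To our knowledge, no lower bound
superlinear in $N$ was previously known for this problem with these
activations.

\medskip

\noindent
\textbf{Relation to existing methods.}
We replace a sequence of approximating networks by a single network whose
weights are formal series. This idea comes from the theory of border rank in
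algebraic complexity \cite{BCS1997}. Power series do not suffice here, because
the activation exponentiates infinitely large quantities, so we use the
transseries of van den Dries, Macintyre and Marker \cite{DMM1997,DMM2001}. The
use of o-minimality for sigmoidal networks goes back to Macintyre and Sontag
\cite{MacintyreSontag1993}. Our source of algebraic independence is Ax's
theorem \cite{Ax1971}. The central dimension count uses the expressions
$de^g/e^g-dg$ from Ax's proof (see also \cite{Kirby2010}), and it is modelled
on Abhyankar's inequality for valued fields.

\section{IC--MLP and Standard Architectures}

In this section we fix the notation and describe the construction that will
turn out to be optimal.

\medskip

\textbf{Activations.}
We call $\sigma$ \emph{exp-rational} if it is not a rational function and
\[
\sigma(t)=\frac{p(t,e^t)}{q(t,e^t)},
\]
where $p,q$ are real polynomials and $q(t,e^t)\neq0$ for all $t\in\R$. We call
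it \emph{pure} if, in addition, $p$ and $q$ depend only on their second
variable. The logistic function $e^t/(1+e^t)$ and $\tanh t$ are pure. The SiLU
function $te^t/(1+e^t)$ and the Mish function $t\tanh(\log(1+e^t))$ are
exp-rational.

The derivative of an exp-rational function is again exp-rational. Indeed,
$\sigma$ is meromorphic on $\mathbb{C}$, so all residues of $\sigma'$ vanish.
If $\sigma'$ were rational, then $\sigma$ would be rational too.

\medskip

\textbf{Input-Connected Networks.}
We treat the output neuron as layer $L+1$, and put $N_0=0$ and $N_{L+1}=1$. An
IC--MLP with $L\ge1$ hidden layers computes
\begin{equation}\label{eq:ic}
z_{\ell,j}=\sum_{i=1}^{N_{\ell-1}}w_{\ell,ji}\,\sigma(z_{\ell-1,i})
+\langle\av_{\ell,j},\x\rangle+b_{\ell,j},
\qquad 1\le\ell\le L+1,\quad 1\le j\le N_\ell ,
\end{equation}
and its output is $H(\x)=z_{L+1,1}$. This is the architecture of
\cite{Ismailov2026}. We call the network \emph{generic} if the weights
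$w_{\ell,ji}$ and the entries of the vectors $\av_{\ell,j}$, taken together,
are algebraically independent over $\Q$. The biases are arbitrary. Almost every
choice of weights is generic.

\medskip

\textbf{Standard Networks.}
A standard MLP with \emph{architecture} $(m_1,\dots,m_M)$ computes
\begin{equation}\label{eq:mlp}
g_1=A_1\x+\beta_1,\qquad
g_{\ell+1}=A_{\ell+1}\,\sigma(g_\ell)+\beta_{\ell+1}\quad(1\le\ell\le M).
\end{equation}
Here $g_\ell=(g_{\ell,1},\dots,g_{\ell,m_\ell})$, $m_{M+1}=1$, and $\sigma$ acts
coordinatewise. The network has $m_1+\dots+m_M$ hidden neurons. We write
$\theta$ for the list of its parameters and $F_\theta(\x)=g_{M+1}$ for its
output. The Jacobian matrices of the $g_\ell$ with respect to $\x$ are
\begin{equation}\label{eq:jac}
J_1=A_1,\qquad
J_{\ell+1}=A_{\ell+1}\operatorname{diag}\big(\sigma'(g_\ell)\big)\,J_\ell .
\end{equation}

\medskip

\textbf{Carrying the Input.}
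Given an IC--MLP, let $U_\ell$ be the span of the vectors $\av_{k,j}$ with
$k>\ell$. Then $\dim U_\ell\le\mu_\ell$ and $U_{\ell+1}\subset U_\ell$. To each
hidden layer $\ell$ add $\dim U_\ell$ neurons with the identity activation,
which hold $\langle\uv,\x\rangle$ for $\uv$ in a basis of $U_\ell$. The argument
of every neuron in layer $\ell+1$, old or new, is now an affine function of the
outputs of layer $\ell$. So the input connections are no longer needed.

Choose $t_0$ with $\sigma'(t_0)\neq0$ and replace each identity activation by
\[
s\longmapsto\frac{\sigma(t_0+\eta s)-\sigma(t_0)}{\eta\,\sigma'(t_0)} .
\]
The affine maps in this formula can be absorbed into the adjacent weights. We
obtain a standard MLP with at most $N+\mu_1+\dots+\mu_L$ hidden neurons. As
$\eta\to0$, the displayed function tends to the identity uniformly on compact
sets, and hence the output tends to $H$ uniformly on compact sets.

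\medskip

\noindent\textbf{Remark.}
A matching lower bound needs hypotheses on both the weights and the activation.
If $\av_{\ell,j}=0$ for $\ell\ge2$, no extra neurons are required. Moreover,
Maiorov and Pinkus \cite{MaiorovPinkus1999} constructed an analytic, strictly
increasing sigmoidal function for which standard MLPs with $9n+3$ hidden
neurons are dense in $C([0,1]^n)$.

\section{Limits of Networks of Fixed Size}\label{sec:limits}

Throughout this section, $\sigma$ is exp-rational and $H$ is computed by a
generic IC--MLP. We assume that a sequence of standard MLPs with one
architecture $(m_1,\dots,m_M)$ converges to $H$ in measure on some cube. Cubes
are closed, have nonempty interior, and have sides parallel to the axes. We
turn this assumption into an algebraic statement about one network at one
input.

\subsection{Convergence of Gradients}

We call a set \emph{definable} if it is first-order definable, with real
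parameters, in $\R_{\exp}=(\R,+,\cdot,<,\exp)$. Wilkie \cite{Wilkie1996} proved
that this structure is o-minimal. We use two standard consequences
\cite{vdDries1998}. In a definable family of subsets of $\R$, the number of
connected components is bounded. A definable set with empty interior is nowhere
dense.

\begin{lemma}\label{lem:C1}
There is a cube $Q$ such that for every $\varepsilon>0$ some parameter list
$\theta$ satisfies
\begin{equation}\label{eq:C1}
|F_\theta(\x)-H(\x)|+\sum_{i=1}^n|\partial_iF_\theta(\x)-\partial_iH(\x)|
<\varepsilon\qquad\text{for all }\x\in Q.
\end{equation}
\end{lemma}

\begin{proof}
We first prove the following claim. Suppose that subsets $X_1,X_2,\dots$ of a
cube belong to one definable family, and that the measures of their complements
in the cube tend to zero. Then some subcube lies in infinitely many $X_k$.

For $r>0$ put $X_k^{0}=X_k$ and
$X_k^{i}=\{\x:\x+[0,r]\mathbf{e}_i\subset X_k^{i-1}\}$, where $\mathbf{e}_i$ is
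the $i$-th coordinate vector. These sets belong to definable families in which
$r$ is a parameter. Hence they meet each line parallel to an axis in at most $B$
intervals, with $B$ independent of $k$ and $r$. Passing from $X_k^{i-1}$ to
$X_k^i$ removes length at most $Br$ from each line parallel to $\mathbf{e}_i$.
For a small fixed $r$ and all large $k$, the set $X_k^n$ therefore has positive
measure. Then $X_k$ contains a cube of side $r$, and with it a cell of a fixed
finite grid of mesh at most $r/2$. One cell occurs infinitely often, which
proves the claim.

Let $u_k$ be the difference between the $k$-th network and $H$. If
$\varepsilon_k\to0$ slowly enough, the claim applies to the sets
$\{|u_k|\le\varepsilon_k^2\}$. After passing to a subsequence and a subcube, we
have $|u_k|\le\varepsilon_k^2$ everywhere. On a segment of this subcube
parallel to $\mathbf{e}_i$, the set $\{|\partial_iu_k|>\varepsilon_k\}$ consists
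of a bounded number of intervals. By the mean value theorem, each has length at
most $2\varepsilon_k$. A second application of the claim, to the sets
$\{\max_i|\partial_iu_k|\le\varepsilon_k\}$, gives $Q$.
\end{proof}

\subsection{Weights as Transseries}

Let $\T$ be the field of logarithmic-exponential series, or transseries. We
need only the following facts from \cite{DMM1997,DMM2001}; see
\cite[Section~1]{ADH2013} for an introduction.

\begin{enumerate}
\item[(T1)] $\T$ is an ordered field with an exponential function, and it is an
elementary extension of $\R_{\exp}$. That is, the two structures satisfy the
same first-order statements with real parameters.

\item[(T2)] There is a $\Q$-linear subspace $\T^+\subset\T$ such that $\T$ is an
ordered subfield of the Hahn field $\Ser$ of formal series
\[
u=\sum_{\gamma\in\T^+}c_\gamma e^\gamma,\qquad c_\gamma\in\R,
\]
whose support $\{\gamma:c_\gamma\ne0\}$ contains no infinite increasing
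sequence. Every element of $\T$ has countable support.

\item[(T3)] Write $u=u^++u^0+u^-$ for the parts of $u$ with $\gamma>0$,
$\gamma=0$ and $\gamma<0$. Then $\T^+=\{g^+:g\in\T\}$, and for $g\in\T$,
\begin{equation}\label{eq:exp}
e^g=e^{g^+}\cdot e^{g^0}\cdot\sum_{k\ge0}\frac{(g^-)^k}{k!}.
\end{equation}
The first factor is a monomial and the second is a real number.
\end{enumerate}

The sign of a nonzero series is the sign of its leading coefficient. We call
$u$ \emph{finite} if $u^+=0$, and \emph{infinitesimal} if $u=u^-$. The constant
term $u\mapsto u^0$ is a ring homomorphism from the finite series to $\R$. The
series whose coefficients lie in a given subfield of $\R$ form a subfield of
$\Ser$.

The conclusion of Lemma~\ref{lem:C1} is a first-order statement when the
gradient of $F_\theta$ is written out by \eqref{eq:jac}. By (T1) it holds in
$\T$. We apply it with a positive infinitesimal $\varepsilon$, and we fix the
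resulting list $\theta$ of elements of $\T$.

Next we fix a countable subfield $\kk\subset\R$ and a countable $\Q$-subspace
$\Gamma\subset\T^+$ with the following properties. The field $\kk$ is closed
under $\exp$ and contains the parameters of $H$ and the coefficients of $p$ and
$q$. Every entry of $\theta$ and every element of $\Gamma$ has the form
\begin{equation}\label{eq:base}
\sum_{\gamma\in\Gamma}c_\gamma e^\gamma,\qquad c_\gamma\in\kk .
\end{equation}
To obtain them, start with the coefficients and supports of the entries of
$\theta$. Generate a field and a subspace, add the coefficients and supports of
the elements of this subspace, and repeat countably many times. By (T2) every
stage is countable.

\subsection{A Generic Input}

For $\x\in\R^n$ define subfields of $\R$ by
\[
E_{-1}=\kk,\qquad
E_\ell=\kk\big(x_1,\dots,x_n,\ e^c:c\in E_{\ell-1}\big)\quad(\ell\ge0),
\qquad E=\bigcup_\ell E_\ell .
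\]
These fields increase with $\ell$, and $E_0=\kk(x_1,\dots,x_n)$. Elements are
\emph{independent modulo} a $\Q$-subspace if no nontrivial rational linear
combination of them lies in that subspace.

We use Ax's theorem \cite[Theorem~3]{Ax1971} in the following form. Let
$\partial_1,\dots,\partial_n$ be derivations of a field of characteristic zero,
with common kernel $C$. Let $s_1,\dots,s_m$ be independent modulo $C$, and let
$t_1,\dots,t_m$ be nonzero with $\partial_it_j=t_j\partial_is_j$ for all $i,j$.
Then $C(s_1,\dots,s_m,t_1,\dots,t_m)$ has transcendence degree at least
$m+\operatorname{rank}(\partial_is_j)$ over $C$.

\begin{lemma}\label{lem:generic}
There is a point $\x\in Q$ with the following properties.
\begin{enumerate}
\item[(a)] Every element of $E\setminus\kk$ is transcendental over $\kk$.
\item[(b)] If $c_1,\dots,c_r\in E$ are independent modulo $\kk$, then
$x_1,\dots,x_n,e^{c_1},\dots,e^{c_r}$ are algebraically independent over $\kk$.
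\item[(c)] If $\ell\ge1$ and $c_1,\dots,c_r\in E$ are independent modulo
$E_{\ell-2}$, then $e^{c_1},\dots,e^{c_r}$ are algebraically independent over
$E_{\ell-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are countably many expressions built from $n$ variables and elements of
$\kk$ by the field operations and $\exp$. Each defines a smooth function on an
open subset of $\R^n$, and its partial derivatives are given by expressions of
the same kind. The boundary of the zero set of such a function within its
domain is nowhere dense. By Baire's theorem there is a point $\x\in Q$ such that
every expression vanishing at $\x$ vanishes near $\x$.

The field $E$ consists of the values of the expressions that are defined at
$\x$. By the choice of $\x$, partial differentiation induces well-defined
derivations $\partial_i$ of $E$, and $\partial_ie^c=e^c\partial_ic$. If all
partial derivatives of an expression vanish at $\x$, then it is constant near
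$\x$. Its value is also its value at a nearby rational point, and so lies in
$\kk$. Thus the common kernel of the $\partial_i$ is $\kk$. A derivation that
vanishes on $\kk$ vanishes on every element algebraic over $\kk$, which gives
(a).

For (b), choose expressions for the $c_j$. Let $W$ be the $\Q$-span of the
$x_i$, the $c_j$, and the values at $\x$ of all arguments of $\exp$ in these
expressions. Then $W\subset\kk(\x,e^c:c\in W)$. Extend $c_1,\dots,c_r$ to a
basis $c_1,\dots,c_m$ of $W$ modulo $W\cap\kk$. The matrix $(\partial_ic_j)$ has
rank $n$, since $W$ contains the $x_i$. By Ax's theorem, the field generated
over $\kk$ by the $c_j$ and the $e^{c_j}$ has transcendence degree at least
$m+n$. All its elements are algebraic over
$\kk(x_1,\dots,x_n,e^{c_1},\dots,e^{c_m})$. These $m+n$ generators must
therefore be algebraically independent.

For (c), let $\mathcal{B}$ be a $\Q$-basis of $E_{\ell-2}$ modulo $\kk$. The
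field $E_{\ell-1}$ is algebraic over $\kk(\x,e^b:b\in\mathcal{B})$, so it is
enough to apply (b) to the finite subsets of
$\mathcal{B}\cup\{c_1,\dots,c_r\}$.
\end{proof}

We fix this real point $\x$. From now on $z_{\ell,j}$, $\nabla z_{\ell,j}$, $H$
and $\nabla H$ denote values at $\x$. Likewise, $g_\ell$ and $J_\ell$ denote the
vectors and matrices over $\T$ given by \eqref{eq:mlp} and \eqref{eq:jac} for
the input $\x$ and the parameters $\theta$.

\begin{lemma}\label{lem:fields}
The two networks have the following properties.
\begin{enumerate}
\item[(a)] $g_{M+1}-H$ and the entries of $J_{M+1}-\nabla H$ are infinitesimal.
\item[(b)] For $1\le\ell\le M+1$, the entries of $g_\ell$ and $J_\ell$ have all
their coefficients in $E_{\ell-1}$.
\item[(c)] For $1\le\ell\le L+1$, the numbers $z_{\ell,j}$ and the entries of
$\nabla z_{\ell,j}$ lie in $E_{\ell-1}$, and $z_{\ell,1},\dots,z_{\ell,N_\ell}$
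are independent modulo $E_{\ell-2}$.
\item[(d)] For $1\le\ell\le L$, each of the two families
$(\sigma(z_{\ell,j}))_j$ and $(\sigma'(z_{\ell,j}))_j$ is algebraically
independent over $E_{\ell-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds by the choice of $\theta$. If the coefficients of $g\in\T$ lie in
$E_{\ell-1}$, then by \eqref{eq:exp} those of $e^g$ lie in $E_\ell$. The same is
then true of $\sigma(g)$ and $\sigma'(g)$. This gives (b) and the first half of
(c) by induction on $\ell$.

Suppose that the independence statement in (c) holds for a layer $\ell\le L$. By
Lemma~\ref{lem:generic}, the numbers $e^{z_{\ell,j}}$ are algebraically
independent over $E_{\ell-1}$, and each $z_{\ell,j}$ is transcendental over
$\kk$. Write $\sigma(t)=R(t,e^t)$ with $R\in\kk(t,s)$. Since $\sigma$ is not
rational, $R$ depends on $s$. Hence $R(z_{\ell,j},s)$ is a nonconstant rational
function of $s$ over $E_{\ell-1}$. The same applies to $\sigma'$, and (d)
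follows for layer $\ell$.

We now prove the independence statement by induction. Let $q_j\in\Q$. If
$\sum_jq_jz_{1,j}\in\kk$, then $\sum_jq_j\av_{1,j}=0$, because the $x_i$ are
algebraically independent over $\kk$. If $\ell\ge1$ and
$\sum_jq_jz_{\ell+1,j}\in E_{\ell-1}$, then \eqref{eq:ic} and (d) for layer
$\ell$ give $\sum_jq_jw_{\ell+1,j1}=0$. In both cases all $q_j$ vanish, since
the weights are generic.
\end{proof}

\section{Lower Bound for Each Hidden Layer}

The first $\ell-1$ layers of the standard network can only produce coefficients
in $E_{\ell-1}$. We show that such coefficients do not suffice to compress the
part of the input that is still needed.

\begin{theorem}\label{thm:layers}
Let $\sigma$ be exp-rational, and let $H$ be computed by a generic IC--MLP with
$n$ inputs and hidden widths $N_1,\dots,N_L$. Suppose that a sequence of
standard MLPs with architecture $(m_1,\dots,m_M)$ converges to $H$ in measure on
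some cube. Then $M\ge L$, and
\[
m_\ell\ \ge\ \mu_{\ell-1}=\min\{n,\ 1+N_\ell+\dots+N_L\}
\qquad(1\le\ell\le L).
\]
In particular, the architecture has at least $\mu_1+\dots+\mu_L$ hidden neurons.
\end{theorem}

\begin{proof}
We use the setting of Section~\ref{sec:limits}. The number $H$ is the constant
term of $g_{M+1}$, so $H\in E_M$. By Lemma~\ref{lem:fields}(c) with
$\ell=L+1$, we have $H\notin E_{L-1}$. Hence $M\ge L$.

Fix $\ell\le L$. Let $\rho$ be the dimension, over the field $E_{\ell-1}$, of the
span of the real numbers $\partial_1H,\dots,\partial_nH$. We show that
$\mu_{\ell-1}\le\rho\le m_\ell$.

\medskip

\noindent\textbf{Upper bound for $\rho$.}
By \eqref{eq:jac}, the row $J_{M+1}$ lies in the row space of $J_\ell$. Let
$s\le m_\ell$ be the rank of $J_\ell$. If $s=0$, then $\rho=0$. Otherwise choose
$s$ independent rows, and among their $s\times s$ submatrices choose one whose
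determinant has the largest absolute value. Let $I$ be its set of columns.
Multiplying by the inverse of this submatrix gives a basis $(B_i)_{i\in I}$ of
the row space which forms the identity matrix in the columns $I$. The entries
$B_{ij}$ have coefficients in $E_{\ell-1}$. By Cramer's rule $|B_{ij}|\le1$, so
they are finite.

We have $J_{M+1}=\sum_{i\in I}(J_{M+1})_iB_i$. Taking constant terms and using
Lemma~\ref{lem:fields}(a), we obtain
\[
\partial_jH=\sum_{i\in I}B_{ij}^0\,\partial_iH,\qquad B^0_{ij}\in E_{\ell-1}.
\]
Thus $\rho\le s\le m_\ell$.

\medskip

\noindent\textbf{Lower bound for $\rho$.}
The vectors $\uv\in E_{\ell-1}^n$ with $\langle\nabla H,\uv\rangle=0$ form a
space of dimension $n-\rho$. Take such a vector and put
$\dot z_{k,j}=\langle\nabla z_{k,j},\uv\rangle$. For $\ell\le k\le L$,
\[
\dot z_{k+1,j}=\sum_iw_{k+1,ji}\,\dot z_{k,i}\,\sigma'(z_{k,i})
+\langle\av_{k+1,j},\uv\rangle .
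\]
The numbers $\dot z_{k,i}$ and $\langle\av_{k+1,j},\uv\rangle$ lie in $E_{k-1}$,
and the weights are nonzero. If the left side vanishes, then all these numbers
vanish, by Lemma~\ref{lem:fields}(d). We start from $\dot z_{L+1,1}=0$ and
descend to $k=\ell$. This shows that $\uv$ is orthogonal to the
$1+N_\ell+\dots+N_L$ vectors
\begin{equation}\label{eq:vectors}
\nabla z_{\ell,j}\quad(1\le j\le N_\ell),\qquad
\av_{k,j}\quad(\ell<k\le L+1,\ 1\le j\le N_k).
\end{equation}

It remains to check that these vectors have rank $\mu_{\ell-1}$. For $\ell=1$ we
have $\nabla z_{1,j}=\av_{1,j}$, and this follows from genericity. For
$\ell\ge2$,
\[
\nabla z_{\ell,j}=\av_{\ell,j}+\sum_i\tau_i\,w_{\ell,ji}\nabla z_{\ell-1,i},
\qquad \tau_i=\sigma'(z_{\ell-1,i}).
\]
A maximal minor of \eqref{eq:vectors} is therefore a polynomial in the $\tau_i$
with coefficients in $E_{\ell-2}$. Its constant coefficient is a minor of the
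input weights, which is nonzero by genericity. The $\tau_i$ are algebraically
independent over $E_{\ell-2}$, so the minor is nonzero. Hence
$n-\rho\le n-\mu_{\ell-1}$.

The last assertion of the theorem follows from $\mu_{\ell-1}\ge\mu_\ell$.
\end{proof}

\section{The Exact Number of Neurons}

Theorem~\ref{thm:layers} accounts for the neurons that carry the input, but not
for the $N$ neurons that compute. A rank bound for Jacobians in $\x$ cannot
force a layer to have more than $n$ neurons. To close the gap, we have to show
that devices such as \eqref{eq:trick}, in which one neuron does both jobs, never
save anything. For this purpose we differentiate with respect to the
exponentials as well as the input.

\subsection{Derivations of the Series Field}

We keep the setting of Section~\ref{sec:limits}, and we now assume that $\sigma$
is pure. Put
\[
\Triv=\{g\in\T:\ g^+\in\Gamma,\ g^0\in\kk\}.
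\]
This is a $\Q$-subspace of $\T$. It contains the infinitesimal elements of $\T$,
and $\Triv\cap\R=\kk$. A typical element is the argument
$t_0+\eta\langle\uv,\x\rangle$ of a neuron that carries the input, with
$t_0\in\kk$ and $\eta$ infinitesimal.

\begin{lemma}\label{lem:der}
Let $\xi\in\R^n$, and let $\psi:\T\to\R$ be a $\Q$-linear map that vanishes on
$\Triv$. There is a derivation $D=D_{\psi,\xi}$ of $\Ser$ with the following
properties.
\begin{enumerate}
\item[(a)] $D$ vanishes on $\kk$ and on the entries of $\theta$, and
$Dx_i=\xi_i$.
\item[(b)] $D$ maps $\R$ into $\R$, and $D(u^-)=(Du)^-$ for all $u\in\Ser$.
\item[(c)] If $g\in\T$ and $g^0\in E$, then $e^{-g}De^g=\psi(g)+D(g^-)$.
\item[(d)] If $g\in\Triv$, then $Dg$ is infinitesimal and $e^{-g}De^g=Dg$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal{B}$ be a $\Q$-basis of $E$ modulo $\kk$. By
Lemma~\ref{lem:generic}(b), the $x_i$ and the $e^b$ with $b\in\mathcal{B}$ are
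algebraically independent over $\kk$. In characteristic zero, a derivation can
be prescribed freely on an algebraically independent set and extended to any
larger field. Hence there is a derivation $\delta$ of $\R$ that vanishes on
$\kk$ and satisfies $\delta x_i=\xi_i$ and $\delta e^b=\psi(b)e^b$ for
$b\in\mathcal{B}$. The map $c\mapsto e^{-c}\delta e^c$ is $\Q$-linear and
vanishes on $\kk$. It therefore agrees with $\psi$ on all of $E$.

Define
\[
D\Big(\sum_\gamma c_\gamma e^\gamma\Big)
=\sum_\gamma\big(\delta c_\gamma+\psi(\gamma)c_\gamma\big)e^\gamma .
\]
Each coefficient of a product is a finite sum of products of coefficients, and
$\psi$ is additive. Hence $D$ is a derivation. It equals $\delta$ on $\R$, and
it vanishes on every series of the form \eqref{eq:base}, because
$\Gamma\subset\Triv$. This gives (a) and (b).

Each monomial occurs in only finitely many terms of the sum in \eqref{eq:exp},
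so $D$ can be applied to this sum term by term. The logarithmic derivatives of
the three factors in \eqref{eq:exp} are thus $\psi(g^+)$, $\psi(g^0)$ and
$D(g^-)$. Since $\psi(g^-)=0$, we obtain (c). Finally, if $g\in\Triv$, then
$D(g^+)=D(g^0)=0$ and $\psi(g)=0$. So (d) follows from (b) and (c).
\end{proof}

Since $\sigma(t)$ is a rational function of $e^t$ with coefficients in $\kk$,
these derivations satisfy
\begin{equation}\label{eq:Dsigma}
D\sigma(g)=\sigma'(g)\,e^{-g}De^g\qquad(g\in\T).
\end{equation}
For the real numbers computed by the IC--MLP, this gives
\begin{equation}\label{eq:Dz}
D_{\psi,\xi}\,z_{\ell,j}
=\sum_iw_{\ell,ji}\,\sigma'(z_{\ell-1,i})\,\psi(z_{\ell-1,i})
+\langle\av_{\ell,j},\xi\rangle\qquad(1\le\ell\le L+1).
\end{equation}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:exact}
Let $\sigma$ be the logistic function, $\tanh$, or any other pure exp-rational
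function. Let $H$ be computed by a generic IC--MLP with $n$ inputs and hidden
widths $N_1,\dots,N_L$, and let $K\subset\R^n$ be compact with nonempty
interior. For an integer $m$, and with the notation \eqref{eq:mu}, the following
conditions are equivalent:
\begin{enumerate}
\item $m\ge N+\mu_1+\dots+\mu_L$.
\item $H$ is a uniform limit on $K$ of standard MLPs with at most $m$ hidden
neurons.
\item $H$ is a limit in measure on $K$ of standard MLPs with at most $m$ hidden
neurons.
\end{enumerate}
Consequently, for every sufficiently small $\varepsilon>0$, the smallest
standard MLP within distance $\varepsilon$ of $H$ has exactly
$N+\mu_1+\dots+\mu_L$ hidden neurons. This holds in $C(K)$ and in each
$L^p(K)$.
\end{theorem}

\begin{proof}
\noindent\textbf{Necessity.}
We show that condition 3 implies condition 1. There are finitely many
architectures with at most $m$ hidden neurons. After passing to a subsequence,
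we may assume that all the networks have one architecture $(m_1,\dots,m_M)$.
Thus we are in the setting of Section~\ref{sec:limits}.

Let $Y\subset\R$ be the $\Q$-span of the $N$ numbers $z_{\ell,j}$ with
$\ell\le L$. These numbers are independent modulo $\kk$: in a supposed relation,
apply Lemma~\ref{lem:fields}(c) to the highest layer that occurs. Hence
$\dim Y=N$ and $Y\cap\Triv=\{0\}$.

For $0\le\ell\le M$, let $G_\ell\subset\T$ be the $\Q$-span of the $g_{k,j}$
with $\ell<k\le M$. Put
\[
r_\ell=\dim_\Q\,(G_\ell+\Triv)/\Triv,\qquad
Y_\ell=Y\cap(G_\ell+\Triv),\qquad y_\ell=\dim_\Q Y_\ell .
\]
Informally, $y_\ell$ counts the neurons of the IC--MLP that the standard network
evaluates after layer $\ell$. We have $y_M=0$. The quotient $Y_{\ell-1}/Y_\ell$
embeds in $(G_{\ell-1}+\Triv)/(G_\ell+\Triv)$, so
\begin{equation}\label{eq:ry}
y_{\ell-1}-y_\ell\le r_{\ell-1}-r_\ell .
\end{equation}
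By Lemma~\ref{lem:fields}(b), every element of $G_0$ has its constant term in
$E$, and so Lemma~\ref{lem:der}(c) applies to it.

\medskip

\noindent\emph{Step 1: $y_0=N$.}
Suppose not. Let $\ell\le L$ be the largest index for which some $z_{\ell,j}$
lies outside $G_0+\Triv$. Choose a $\Q$-linear map $\psi:\T\to\Q$ that vanishes
on $G_0+\Triv$ and has $\psi(z_{\ell,j})=1$. Let $D=D_{\psi,0}$.

The derivation $D$ vanishes on the input and on the parameters, and hence on the
entries of $g_1$. If $g\in G_0$ and $Dg=0$, then $D(g^-)=0$ and $\psi(g)=0$. By
Lemma~\ref{lem:der}(c) and \eqref{eq:Dsigma}, it follows that $D\sigma(g)=0$. By
induction on the layers, $D$ vanishes on $G_0$ and on $g_{M+1}$.

The number $z_{\ell+1,1}$ differs by an element of $\Triv$ from a series on which
$D$ vanishes. For $\ell<L$ this follows from the maximality of $\ell$, and for
$\ell=L$ it follows from Lemma~\ref{lem:fields}(a). Thus $Dz_{\ell+1,1}$ is both
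real and infinitesimal, so it is zero. By \eqref{eq:Dz},
\[
\sum_iw_{\ell+1,1i}\,\psi(z_{\ell,i})\,\sigma'(z_{\ell,i})=0 .
\]
This is a nontrivial linear relation over $\kk$ among the
$\sigma'(z_{\ell,i})$, which contradicts Lemma~\ref{lem:fields}(d).

\medskip

\noindent\emph{Step 2: for $1\le\ell\le M$,}
\begin{equation}\label{eq:key}
m_\ell\ \ge\ y_{\ell-1}-y_\ell+\min\{n,\,1+y_\ell\}.
\end{equation}
Write $r=r_{\ell-1}$ and $y=y_\ell$. Choose $u_1,\dots,u_r\in G_{\ell-1}$ that
are independent modulo $\Triv$. Choose $\Q$-linear maps
$\psi_1,\dots,\psi_r:\T\to\R$ that vanish on $\Triv$ and for which
$(\psi_i(u_j))$ is the identity matrix. Consider the list of $r+n$ derivations
\[
\DD=\big(D_{\psi_1,0},\dots,D_{\psi_r,0},\
D_{0,\mathbf{e}_1},\dots,D_{0,\mathbf{e}_n}\big).
\]
For $g\in\T$ define vectors in $\Ser^{r+n}$ by
\[
\lambda(g)=e^{-g}\,\DD e^g,\qquad \omega(g)=\lambda(g)-\DD g .
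\]
Both maps are $\Q$-linear, and $\omega$ vanishes on $\Triv$ by
Lemma~\ref{lem:der}(d). Let $V$ be the $\Ser$-span of
$\lambda(g_{\ell,1}),\dots,\lambda(g_{\ell,m_\ell})$ and $\omega(G_\ell)$. Then
\begin{equation}\label{eq:Vupper}
\dim_\Ser V\le m_\ell+r_\ell .
\end{equation}

Suppose that $\ell\le k\le M$ and that $\lambda(g_{k,i})\in V$ for all $i$. By
\eqref{eq:mlp} and \eqref{eq:Dsigma},
\[
\DD g_{k+1,j}=\sum_i(A_{k+1})_{ji}\,\sigma'(g_{k,i})\,\lambda(g_{k,i})\in V .
\]
This is where the absence of input connections is used. If $k<M$, then also
$\lambda(g_{k+1,j})=\DD g_{k+1,j}+\omega(g_{k+1,j})\in V$. By induction, $V$
contains $\lambda(G_{\ell-1})$, $\DD(G_\ell)$ and $\DD g_{M+1}$.

Let $\zeta_1,\dots,\zeta_y$ be a basis of $Y_\ell$, and choose $f_s\in G_\ell$
with $f_s-\zeta_s\in\Triv$. Put also $\zeta_0=H$ and $f_0=g_{M+1}$, so that
$f_0-\zeta_0\in\Triv$. The vectors
\[
\lambda(u_1),\dots,\lambda(u_r),\quad \DD f_0,\dots,\DD f_y
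\]
lie in $V$; arrange them as the rows of a matrix. By Lemma~\ref{lem:der}, up to
infinitesimal terms $\lambda(u_j)$ equals
$(\psi_1(u_j),\dots,\psi_r(u_j),0,\dots,0)$ and $\DD f_s$ equals the real vector
$\DD\zeta_s$. So all entries are finite, and their constant terms form a block
matrix
\[
\begin{pmatrix} I_r&0\\ *&C\end{pmatrix},
\qquad C_{si}=D_{0,\mathbf{e}_i}\,\zeta_s .
\]

By \eqref{eq:Dz}, $D_{0,\mathbf{e}_i}z_{k,j}$ is the $i$-th entry of
$\av_{k,j}$. Hence $C=PA$. Here $A$ is the $(1+N)\times n$ matrix whose rows are
all the vectors $\av_{k,j}$, and $P$ is the rational $(1+y)\times(1+N)$ matrix
that expresses $\zeta_0,\dots,\zeta_y$ through the $z_{k,j}$. The rows of $P$ are
independent, so $X\mapsto PX$ maps onto the space of $(1+y)\times n$ matrices. A
maximal minor of $PX$ is therefore a nonzero polynomial over $\Q$ in the entries
of $X$. By genericity it does not vanish at $X=A$. Thus $C$ has rank
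$\min\{n,1+y\}$.

A minor with nonzero constant term is nonzero. We conclude that
\[
\dim_\Ser V\ge r_{\ell-1}+\min\{n,\,1+y_\ell\}.
\]
Together with \eqref{eq:Vupper} and \eqref{eq:ry}, this proves \eqref{eq:key}.

\medskip

\noindent\emph{Step 3: summation.}
Let $k\ge1$ be the least index with $1+y_k\le n$. It exists because $M\ge1$ and
$y_M=0$. By \eqref{eq:key}, we have $m_\ell\ge y_{\ell-1}-y_\ell+n$ for
$\ell<k$, and $m_k\ge y_{k-1}+1$. Adding these inequalities and using Step~1, we
obtain
\[
m_1+\dots+m_k\ge N+1+(k-1)n .
\]
For $k<\ell\le L$, Theorem~\ref{thm:layers} gives $m_\ell\ge\mu_{\ell-1}$. Since
$\mu_L=1$ and every $\mu_\ell$ is at most $n$,
\[
m\ \ge\ N+1+(k-1)n+\sum_{\ell=k}^{L-1}\mu_\ell\ \ge\ N+\sum_{\ell=1}^L\mu_\ell ,
\]
where the middle sum is empty if $k\ge L$. This is condition 1.

\medskip

\noindent\textbf{Sufficiency.}
Condition 1 implies condition 2 by the construction in Section~2, and condition
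2 implies condition 3.

Finally, convergence in $C(K)$ or in $L^p(K)$ implies convergence in measure. So
in each of these spaces, $H$ has positive distance from the set of standard MLPs
with fewer than $N+\mu_1+\dots+\mu_L$ hidden neurons. This gives the last
assertion.
\end{proof}

Let $\nu(H)$ denote the least $m$ for which condition 2 holds. The next
statement gives the worst case, and shows that the formula is not tied to
transcendental weights.

\begin{corollary}
Let $\sigma$ be pure and $K=[0,1]^n$.
\begin{enumerate}
\item The maximum of $\nu(H)$ over all IC--MLPs with $N$ hidden neurons is
\[
\frac{N(N+3)}{2}\quad\text{if }N\le n,\qquad\qquad
(n+1)N-\frac{n(n-1)}{2}\quad\text{if }N\ge n .
\]
\item For every list of widths, the equality $\nu(H)=N+\mu_1+\dots+\mu_L$ holds
on a dense open set of parameters. In particular, it holds for a dense set of
rational parameters.
\end{enumerate}
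\end{corollary}

\begin{proof}
The bound $\nu(H)\le N+\mu_1+\dots+\mu_L$ holds for all weights. The numbers
$1+N_{\ell+1}+\dots+N_L$ with $1\le\ell\le L$ are distinct integers between $1$
and $N$. Hence $\nu(H)\le N+\sum_{j=1}^N\min\{n,j\}$. By
Theorem~\ref{thm:exact}, equality holds for a generic network of width one. This
proves the first statement.

The set of parameters with $\nu(H)<N+\mu_1+\dots+\mu_L$ is definable, since it
is described by finitely many first-order conditions, one for each smaller
architecture. It contains no generic point, so its interior is empty. It is
therefore nowhere dense.
\end{proof}

\medskip

\noindent\textbf{Remark.}
Section~\ref{sec:limits} and Step~1 do not use the absence of skip connections in
the approximating networks, apart from the form of the chain rule
\eqref{eq:jac}. They apply to any fixed feedforward architecture and give
$N=y_0\le r_0$. Hence, for pure $\sigma$, a generic IC--MLP is not a limit of
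feedforward networks with fewer than $N$ hidden neurons, whatever their
connections. Theorem~\ref{thm:exact} thus compares two optimal sizes: $N$ with
input connections, and $N+\mu_1+\dots+\mu_L$ without them.

\section{Discussion and Conclusions}

For the logistic function and $\tanh$, Theorem~\ref{thm:exact} answers the
question of efficiency raised in \cite{Ismailov2026}, with size measured in
neurons and in the regime of small error. At each layer, input connections save
one neuron for every independent linear form of the input that is still to be
used. The total saving can approach a factor of $n+1$, and it never exceeds this
factor. A standard network cannot recover any of it by using more layers,
different widths or very large weights.

The result has two limitations. First, the error threshold in
Theorem~\ref{thm:exact} is not explicit. It must depend on the weights, since a
network with very small weights is nearly constant. An effective estimate would
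show at which accuracy the full cost appears.

Second, the exact formula is proved only for pure activations. For SiLU and
Mish, Theorem~\ref{thm:layers} and the construction of Section~2 place the cost
between $\mu_1+\dots+\mu_L$ and $N+\mu_1+\dots+\mu_L$. For networks of width one,
the ratio of these bounds tends to $1$ as $n$ and $N$ both grow. Our proof of the
exact formula does not extend to these activations, because \eqref{eq:Dsigma}
fails for them. Softplus and GELU are not exp-rational, and neither theorem
covers them.

\end{document}
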